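\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Multi-Agent On-Line Extremum Seeking at the Iterated-Logarithm Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the optimal growth rate of the regret for on-line extremum seeking by a multi-agent system, in a field with known linear time-varying dynamics and unknown state. Du, Qian, Claudel and Sun bounded the cumulative regret by $\cO(\sqrt K\log K)$, with high probability and for all horizons $K$. We improve this to $\cO(\sqrt{K\log\log K})$. We also construct dynamics under which every algorithm reaches this order almost surely, for some initial state. The improvement comes from evaluating the known dynamics ahead of time. An algorithm that does not do so has worst-case regret of order at least $\sqrt{K\log K}$, which is the optimal order for linear contextual bandits. For $I$ agents with point sensors on $N\ge48I$ cells, and horizons beyond a polynomial in $N$, we further show that the minimax expected regret is $\sqrt{NK\min\{N,I\log K\}}$, up to a factor of order $\sqrt{\log(N\log K)}$.
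\end{abstract}

\section{Introduction}

In pollution monitoring, radiation detection and flood warning, mobile sensors must find the highest values of a field and follow them as they move. A sensor learns about the field only near its own position, so time spent inspecting an uncertain place is time spent away from the known peaks. Bandit algorithms are designed for this trade-off, and Rolf \emph{et al.}~\cite{rolf} applied them to one robot in a static field.

Du, Qian, Claudel and Sun~\cite{du} considered $I$ agents in a field of $N$ cells that follows a known linear time-varying (LTV) model. Their D-UCB algorithm combines a Kalman consensus filter with cell-wise confidence bounds. Their main theorem states that, with probability $1-\delta$, the regret after $K$ steps is $\cO(\sqrt K\log K)$ for all $K$. A later extension to disturbed fields~\cite{du2} has leading term $\widetilde\cO(N^2\sqrt K)$.

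The problem is a linear contextual bandit whose parameter is the initial state, so sharper bounds follow from that literature. Takemura \emph{et al.}~\cite{takemura}, building on~\cite{abbasi}, obtain the leading term $\widetilde\cO(N\sqrt{IK})$. For one agent, SquareCB~\cite{foster} gives $\cO(N\sqrt{K\log K})$. Li, Wang and Zhou~\cite{li}, refining~\cite{auer,chu}, give $\sqrt{NK\log K\log N}$ times iterated logarithms for one agent. They also prove that the factor $\sqrt{\log K}$ is unavoidable in linear contextual bandits. Jin~\cite{jin} recently treated adaptively chosen features, where the regret is larger still. All these bounds grow at least as fast as $\sqrt{K\log K}$.

The lower bound of~\cite{li} concerns a learner who sees the features one step at a time. In extremum seeking the features come from a model that is known beforehand, and so they can be computed for future steps. We show that this changes the optimal rate.
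\begin{enumerate}
\item With probability $1-\delta$ and for all $K$, our algorithm has regret $\cO(\sqrt{K\log\log K})$ (Theorem~\ref{thm:upper}). The asymptotic constant is linear in $N$ and does not depend on $I$.
\item This order in $K$ is optimal, for point sensors and for larger sensing areas alike (Theorem~\ref{thm:lil}).
\item The joint dependence on $N$, $I$ and $K$ is optimal up to $\sqrt{\log(N\log K)}$. No algorithm that ignores the future dynamics, D-UCB included, can go below $\sqrt{NIK\log K}$ (Theorem~\ref{thm:fixed}).
\end{enumerate}

Advance knowledge of the features is called the transductive setting in on-line learning. It has been studied with full feedback~\cite{cesa} and with bandit feedback~\cite{syrgkanis}; see~\cite{livni} for a partial preview. A standard device there is to replace all policies by a finite cover. On its own, this does not help us. The cover must be accurate on all but about $\sqrt K$ steps, so its entropy is again of order $\log K$. We first screen the cells until the remaining candidates differ by only $\mathrm{polylog}(K)/\sqrt K$. A policy may then err on a $1/\mathrm{polylog}(K)$ fraction of the steps, and a cover this coarse has entropy of order $\log\log K$. The sources of the individual tools are credited where they are used.

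Section~II states the problem. Section~III develops the algorithm and its regret bound, and Section~IV gives the lower bounds. Section~V concludes. All proofs are in the Appendix.

\section{Problem Statement}

\subsection{Distributed Extremum Seeking}

We use the model of~\cite{du}. The environment is a set $\mathcal S=\{1,\dots,N\}$ of $N\ge2$ cells, and its state at step $k$ is $\bm\phi_k\in\mathbb R_+^N$. At each step, $I\le N$ agents choose positions $\mathbf p_k=(\mathbf p_k[1],\dots,\mathbf p_k[I])\in\mathcal S^I$ on the basis of earlier measurements. The team collects the values of the distinct cells that it occupies. The objective and the cumulative regret are
\begin{equation}
F_k(\mathbf p)=\sum_{s\in\{\mathbf p[1],\dots,\mathbf p[I]\}}\phi_k(s),
\qquad
R_K=\sum_{k=1}^K\big(F_k(\mathbf p_k^\star)-F_k(\mathbf p_k)\big),
\end{equation}
where $\mathbf p_k^\star$ maximizes $F_k$. As in the analysis of~\cite{du}, an agent can reach any cell in one step, and sums of local quantities are computed exactly by consensus.

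\subsection{Dynamics and Measurements}

The state obeys $\bm\phi_{k+1}=A_{k+1}\bm\phi_k$. Write $A[k:t]=A_k\cdots A_t$, $M_k=A[k:1]$ and $M_0=\Id$. The matrices are known. The initial state is unknown, apart from a bound $\|\bm\phi_0\|\le\bar\phi$.

\begin{assumption}\label{as:dyn}
There are known constants $0<\underline\alpha\le\bar\alpha$ with $\underline\alpha\Id\preceq A[k:t]^\top A[k:t]\preceq\bar\alpha\Id$ for all $k\ge t\ge1$.
\end{assumption}

At each step $k\ge0$, agent $i$ measures $\mathbf z_k^i=H^i(\mathbf p_k[i])\bm\phi_k+\mathbf n_k^i$.

\begin{assumption}\label{as:noise}
The matrix $H^i(s)$ has at most $m$ rows. Each row is a coordinate vector, and one of them is $\mathbf e_s^\top$. The noises are independent across agents and steps, with $\mathbf n_k^i\sim\mathcal N(0,v^i\Id)$ and known variances $0<\underline v\le v^i\le\bar v$.
\end{assumption}

This covers the point sensors ($m=1$) and the circular sensors of~\cite{du}.

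\begin{remark}
An algorithm has \emph{no preview} if it chooses $\mathbf p_k$ without using $A_t$ for $t>k$. D-UCB is of this kind. Our algorithm uses $A_t$ for $t<2k$. These matrices are available whenever the model is given in advance, as in the convection--diffusion example of~\cite{du}, and in particular for time-invariant or periodic dynamics.
\end{remark}

\section{An On-Line Framework with Preview}

Logarithms are natural. For a confidence level $\delta\in(0,1)$, define
\begin{equation}
B=\max\Big\{1,\bar\phi\sqrt{\bar\alpha/\bar v}\Big\},\qquad
\Lambda_K=\log\frac{8BNK}{\delta},\qquad
\Gamma_K=\log\frac{N\Lambda_K}{\delta}.
\end{equation}
Thus $\Lambda_K$ grows as $\log K$, and $\Gamma_K$ as $\log\log K$.

To describe the algorithm we choose units with $\bar v=1$. Each agent keeps only the reading of its own cell, and adds independent Gaussian noise of variance $1-v^i$ to it. An occupied cell $s$ then yields a reading $z_{k,s}\sim\mathcal N(\phi_k(s),1)$. With $\bm\theta=\bm\phi_0/\bar\phi$ and $\x_{k,s}=\bar\phi M_k^\top\mathbf e_s$, we have
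\begin{equation}\label{eq:norm}
\phi_k(s)=\x_{k,s}^\top\bm\theta,\qquad \|\bm\theta\|\le1,\qquad \sum_{s\in\mathcal S}\x_{k,s}\x_{k,s}^\top\preceq B^2\Id .
\end{equation}
Time is divided into epochs $\{T,\dots,2T-1\}$, for $T=1,2,4,\dots$. Each epoch starts afresh and uses the confidence level $\delta_T=\delta/(4\Lambda_T^2)$. The next two subsections concern one epoch.

\subsection{A Cascade of Kalman Consensus Filters}

The cascade follows the data layering of~\cite{auer,chu}. It uses varying confidence levels in the spirit of~\cite{li}, and an accept-or-reject rule in the spirit of~\cite{bubeck}. Its parameters are an accuracy $\epsilon>0$ and a tolerance $\zeta\in(0,1)$. Let $L\ge0$ be the least integer with $2^L\epsilon\ge B$, and put
\begin{equation}
\epsilon_l=2^{L-l}\epsilon,\qquad \beta_l=1+\sqrt{2\log(4^{L-l}/\zeta)},\qquad 0\le l\le L .
\end{equation}
At step $t$, filter $l\in\{1,\dots,L\}$ receives only the readings of a set $W_t^l$ of cells, defined below. Written in terms of the initial state, as in~\cite[Lemma~2]{du}, its mean and variance are
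\begin{equation}\label{eq:filter}
\widehat\phi_k^l(s)=\x_{k,s}^\top(\Upsilon_k^l)^{-1}\sum_{t=T}^{k-1}\sum_{s'\in W_t^l}\x_{t,s'}z_{t,s'},
\qquad
\sigma_k^l(s)^2=\x_{k,s}^\top(\Upsilon_k^l)^{-1}\x_{k,s},
\end{equation}
where $\Upsilon_k^l=\Id+\sum_{t=T}^{k-1}\sum_{s\in W_t^l}\x_{t,s}\x_{t,s}^\top$.

At step $k$, the \emph{screening} starts with the candidate set $\cC=\mathcal S$, with $u=I$ free agents, and with $b=0$. For $l=1,\dots,L$ it performs two operations.
\begin{itemize}
\item[(a)] Let $W_k^l$ consist of the cells $s\in\cC$ with $\beta_l\sigma_k^l(s)>\epsilon_l$. If there are more than $u$ of them, keep the $u$ of smallest index. Assign one agent to each cell of $W_k^l$, remove these cells from $\cC$, and decrease $u$ by $|W_k^l|$.
\item[(b)] If $u=0$, set $\cC=\emptyset$. Otherwise let $b$ be the $u$-th largest value of $\widehat\phi_k^l$ on $\cC$. Assign one agent to each $s\in\cC$ with $\widehat\phi_k^l(s)>b+2\epsilon_l$, and decrease $u$ accordingly. Keep in $\cC$ only the cells with $|\widehat\phi_k^l(s)-b|\le2\epsilon_l$.
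\end{itemize}
Both operations preserve $|\cC|\ge u$. Readings from cells assigned in (b) are not used. Let $(\cC_k,u_k,b_k)$ be the final values. The remaining agents will occupy a set $S_k\subseteq\cC_k$ of size $u_k$.

Let $\mathrm{top}_k(\cC,u)$ be the sum of the $u$ largest values of $\phi_k$ on $\cC$. We split the regret of step $k$ into a screening loss $d_k$ and a completion loss $d_k'$:
\begin{equation}
F_k(\mathbf p_k^\star)-F_k(\mathbf p_k)=d_k+d_k',\qquad d_k'=\mathrm{top}_k(\cC_k,u_k)-\sum_{s\in S_k}\phi_k(s).
\end{equation}

\begin{proposition}\label{prop:screen}
There are random variables $\chi_k\ge0$, determined by the readings given to the filters, such that the following holds with $\chi=\sum_{k=T}^{2T-1}\chi_k$.
\begin{itemize}
\item[(i)] $\E\chi\le2NT\epsilon\zeta$.
\item[(ii)] $|\phi_k(s)-b_k|\le3\epsilon+\chi_k$ for all $s\in\cC_k$.
\item[(iii)] For a universal constant $c_0$,
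\[
\sum_{k=T}^{2T-1}d_k\le c_0N\log(1+B^2T)\Big(BI+\frac{\log(e/\zeta)}{\epsilon}\Big)+2I\chi .
\]
\end{itemize}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:screen}.\end{IEEEproof}

\subsection{Choosing Among Nearly Tied Cells}

A vector $\pi\in\mathbb R^N$ ranks the cells at step $k$ by decreasing $\x_{k,s}^\top\pi$, with ties going to the smaller index. A finite set $\Pi\subset\mathbb R^N$ is a \emph{ranking cover} if every vector of $\mathbb R^N$ has the same ranking as one member of $\Pi$ at all but $T/\Lambda_T^2$ steps of the epoch. Constructing $\Pi$ is our only use of preview.

Each $\pi\in\Pi$ recommends the set $\pi_k$ of its $u_k$ highest ranked cells in $\cC_k$. We combine the recommendations by exponential weights~\cite{acfs}, with the bonus of~\cite{beygelzimer} and the implicit exploration of~\cite{neu}. Ridge regression and such weights are also combined, for a different purpose, in~\cite{jin}. Put
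\[
h=\log(|\Pi|/\delta_T),\qquad \eta=\sqrt{h/(NT)},\qquad \gamma=3\eta\sqrt I .
\]
Let $w_T$ be uniform on $\Pi$. At step $k$, draw a member of $\Pi$ from $w_k$ and let $S_k$ be its recommendation. With $q_k(s)=\sum_{\pi:\,s\in\pi_k}w_k(\pi)$, the update is
\begin{equation}\label{eq:weights}
\begin{gathered}
\widehat y_k(\pi)=\sum_{s\in\pi_k\cap S_k}\frac{z_{k,s}-b_k}{q_k(s)+\gamma},\qquad
\nu_k(\pi)=\sum_{s\in\pi_k}\frac1{q_k(s)+\gamma},\\
w_{k+1}(\pi)=Z_k^{-1}w_k(\pi)\exp\big(\eta\widehat y_k(\pi)+2\eta^2\nu_k(\pi)\big),
\end{gathered}
\end{equation}
where $Z_k$ makes the weights sum to one.

\begin{proposition}\label{prop:finish}
There is a ranking cover, depending only on $A_1,\dots,A_{2T-1}$ and $\Lambda_T$, with
\begin{equation}\label{eq:size}
|\Pi|\le e(N+1)\big(2eN^2\Lambda_T^2\big)^N .
\end{equation}
Use this cover, and condition on all readings given to the filters during the epoch. Suppose that $|\phi_k(s)-b_k|\le4\epsilon\le1/(3\sqrt I)$ for all steps $k$ of the epoch and all $s\in\cC_k$. Then, with conditional probability at least $1-3\delta_T$,
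\[
\sum_{k=T}^{2T-1}d_k'\le14\sqrt{NTh}+8I\epsilon T/\Lambda_T^2 .
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:finish}.\end{IEEEproof}

\subsection{The On-Line Extremum Seeking Algorithm}

Call an epoch \emph{long} if $I\Lambda_T>N$ and $T\ge144I\Lambda_T^4$, and \emph{short} otherwise. The parameters are
\begin{equation}\label{eq:param}
(\epsilon,\zeta)=\Big(\frac{\Lambda_T^2}{\sqrt T},\ \frac{\delta_T}{2NT}\Big)\ \text{if long},
\qquad
(\epsilon,\zeta)=\Big(\sqrt{\frac{N\Lambda_T\Gamma_T}{IT}},\ \frac{\delta_T}{2N}\Big)\ \text{if short}.
\end{equation}

\medskip
\noindent\textbf{Algorithm 1} (On-line extremum seeking with preview).

\noindent\emph{Initialization of each epoch:} Set the parameters by~\eqref{eq:param} and reset the filters. In a long epoch, construct the cover of Proposition~\ref{prop:finish} and reset the weights. Then repeat the following at each step $k$ of the epoch.
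\begin{enumerate}
\item \emph{Screening:} Run operations (a) and (b) for $l=1,\dots,L$.
\item \emph{Completing:} In a long epoch, draw $S_k$ using $w_k$. In a short epoch, let $S_k$ be any $u_k$ cells of $\cC_k$.
\item \emph{Measuring:} Move to the assigned cells and take the readings.
\item \emph{Updating:} Give the readings from $W_k^l$ to filter $l$. In a long epoch, update the weights by~\eqref{eq:weights}.
\end{enumerate}
\medskip

Every update depends on the measurements through sums of local terms. With sum consensus and a common random seed, all agents therefore compute the same $I$ target cells. Sharing these cells among the agents is the same assignment task as in~\cite{du}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:dyn} and~\ref{as:noise} hold. There is a universal constant $c_1$ such that, with probability at least $1-\delta$, Algorithm~1 satisfies
\begin{equation}\label{eq:main}
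R_K\le c_1\sqrt{\bar v}\Big(\sqrt{NK\min\{N,I\Lambda_K\}\,\Gamma_K}+BNI\Lambda_K^3\Big)\qquad\text{for all }K\ge1 .
\end{equation}
The same bound holds for $\E R_K$. Moreover, almost surely,
\begin{equation}\label{eq:as}
\limsup_{K\to\infty}\frac{R_K}{\sqrt{K\log\log K}}\le c_1N\sqrt{\bar v}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{remark}
The proof uses Assumption~\ref{as:dyn} only through $M_k^\top M_k\preceq\bar\alpha\Id$. Theorem~\ref{thm:upper} thus also covers dissipative and singular dynamics.
\end{remark}

\begin{remark}
The improvement has a computational price. A long epoch maintains up to $(N\Lambda_T)^{\cO(N)}$ weights, and the cover is found by going through the $(NT)^{\cO(N)}$ sign patterns of a hyperplane arrangement. The running time is polynomial in $K$ for fixed $N$. Unlike that of D-UCB, it is not polynomial in $N$.
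\end{remark}

\section{Lower Bounds}

Algorithms in this section may be centralized and randomized. All constructed fields are nonnegative, and all constructed dynamics satisfy Assumption~\ref{as:dyn} with $\underline\alpha=1/4$ and $\bar\alpha=4$.

We first show that the iterated logarithm cannot be removed from a bound that holds for all $K$. The phenomenon is related to Farrell's lower bound for sequentially testing the sign of a mean~\cite{farrell}.

\begin{theorem}\label{thm:lil}
Let $N\ge2I$, and let the sensors satisfy Assumption~\ref{as:noise}. There are a sequence $(A_k)$ and a bounded set of initial states with the following property. For every algorithm, even one that knows the whole sequence, some $\bm\phi_0$ in the set gives
\[
\limsup_{K\to\infty}\frac{R_K}{\sqrt{K\log\log K}}\ge\frac16\sqrt{\frac{\underline vI}{m}}\qquad\text{almost surely}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lil}.\end{IEEEproof}

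The next result concerns a fixed horizon. Its proof uses the geometrically growing features of~\cite{li} and the averaging argument of~\cite{acfs}. Part (b) carries the conclusion of~\cite{li} over to the present model. Part (a) needs a further device, because its dynamics must not depend on the initial state.

\begin{theorem}\label{thm:fixed}
Let $N\ge48I$ and $K\ge\max\{N^2,e^{30}\}$, and let all agents have point sensors of variance $v$. There is a universal $c_2>0$ such that the following holds, with $\|\bm\phi_0\|\le\sqrt{vN}$ in both parts.
\begin{itemize}
\item[(a)] There is a sequence $(A_k)$ such that every algorithm, even one that knows the sequence, has for some $\bm\phi_0$
\[
\E R_K\ge c_2\sqrt{vNK\min\{N,I\log K\}} .
\]
\item[(b)] Every algorithm with no preview has, for some $(A_k)$ and some $\bm\phi_0$,
\[
\E R_K\ge c_2\sqrt{vNIK\log K}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fixed}.\end{IEEEproof}

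\begin{remark}
In the setting of Theorem~\ref{thm:fixed} we have $B=2\sqrt N$. For $\delta=1/2$ and $K\ge N^4$, the second term of~\eqref{eq:main} is at most a constant times the first. Theorem~\ref{thm:upper} then matches part (a) up to a factor $\cO(\sqrt{\log(N\log K)})$. Part (a) also shows that no algorithm can improve on the order $\sqrt{NIK\log K}$ until $I\log K$ exceeds $N$. The gain from preview is therefore necessarily confined to long horizons or large teams.
\end{remark}

\section{Conclusion}

For multi-agent extremum seeking with known LTV dynamics, the optimal regret over all horizons grows as $\sqrt{K\log\log K}$. This improves the $\sqrt K\log K$ bound of~\cite{du}, and it lies below the $\sqrt{K\log K}$ limit of all methods without preview. Two questions remain open. At a single fixed horizon, our bounds on the expected regret differ by the factor $\sqrt{\log(N\log K)}$. We also do not know whether the rate can be attained in time polynomial in $N$.

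\section{Appendix}

In the first three subsections, $\bar v=1$ and sums over $k$ run over one epoch. The symbol $\cO(\cdot)$ hides only universal constants. We write $f(Q)=\sum_{s\in Q}f(s)$ for a set $Q$ of cells, and $y_+=\max\{y,0\}$.

We realize the noise as follows. Each filter has its own array of independent standard Gaussians, indexed by $(k,s)$. One further array serves the readings from the sets $S_k$. A reading takes its noise from the array of its recipient. This does not change the law of the process, since the occupied cells are distinct and the recipients at step $k$ are fixed before that step is measured.

The pair $(\cC,u)$ that enters level $l$ depends only on filters $1,\dots,l-1$. Operation (a) uses filter $l$ only through $\Upsilon_k^l$, which involves no readings. Induction on $l$ and $k$ gives two facts.
\begin{itemize}
\item[(F1)] The sets $W_k^l$, for all $k$ in the epoch, are functions of the arrays $1,\dots,l-1$.
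\item[(F2)] The readings given to the filters, and hence all triples $(\cC_k,u_k,b_k)$, are independent of the last array and of the random seed used to draw the sets $S_k$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:screen}}\label{app:screen}

Set $\chi_k^0=0$. For $1\le l\le L$, define
\[
\chi_k^l=\sum_{s\in\mathcal S:\ \beta_l\sigma_k^l(s)\le\epsilon_l}\big(|\widehat\phi_k^l(s)-\phi_k(s)|-\epsilon_l\big)_+,
\qquad \chi_k=\sum_{l=1}^L\chi_k^l .
\]

\begin{lemma}\label{lem:excess}
$\E\chi_k^l\le N\epsilon\zeta\,2^{-(L-l)}$.
\end{lemma}
\begin{IEEEproof}
Condition on the arrays $1,\dots,l-1$. By (F1) the sets $W_t^l$ are then fixed, while the noises $n_{t,s'}$ of array $l$ remain independent standard Gaussians. Abbreviate $\x=\x_{k,s}$, $\Upsilon=\Upsilon_k^l$ and $\sigma=\sigma_k^l(s)$. By~\eqref{eq:filter},
\[
\widehat\phi_k^l(s)-\phi_k(s)=-\x^\top\Upsilon^{-1}\bm\theta+\x^\top\Upsilon^{-1}\sum_{t=T}^{k-1}\sum_{s'\in W_t^l}\x_{t,s'}n_{t,s'} .
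\]
The first term is at most $\sigma$ in absolute value, since $\Upsilon\succeq\Id$ and $\|\bm\theta\|\le1$. The second is a centered Gaussian of variance $\x^\top\Upsilon^{-1}(\Upsilon-\Id)\Upsilon^{-1}\x\le\sigma^2$.

Let $G$ be a standard Gaussian, and note that $\E(|G|-a)_+\le e^{-a^2/2}$ for $a\ge0$. A cell with $\beta_l\sigma\le\epsilon_l$ contributes to $\chi_k^l$, in conditional mean, at most
\[
\epsilon_l\,\E\Big(\frac{1+|G|}{\beta_l}-1\Big)_+\le\epsilon_l\,e^{-(\beta_l-1)^2/2}=\epsilon\zeta\,2^{-(L-l)} .
\]
There are at most $N$ such cells.
\end{IEEEproof}

The next lemma is the usual determinant argument; compare~\cite{abbasi,takemura}.

\begin{lemma}\label{lem:count}
$\sum_k|W_k^l|\le(I+\beta_l^2/\epsilon_l^2)\,N\log(1+B^2T)$.
\end{lemma}
\begin{IEEEproof}
Put $\omega=\epsilon_l/\beta_l$. We use $\det(\Id+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, and $\log(1+y)\ge y/(1+y)$. Since $|W_k^l|\le I$,
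\[
\log\frac{\det\Upsilon_{k+1}^l}{\det\Upsilon_k^l}\ge\log\big(1+|W_k^l|\omega^2\big)\ge\frac{|W_k^l|}{I+\omega^{-2}} .
\]
Sum over $k$, and note that $\Upsilon_T^l=\Id$ and $\Upsilon_{2T}^l\preceq(1+B^2T)\Id$ by~\eqref{eq:norm}.
\end{IEEEproof}

\begin{lemma}\label{lem:loss}
$d_k\le12\sum_{l=1}^L\epsilon_l|W_k^l|+2I\chi_k$.
\end{lemma}
\begin{IEEEproof}
During the screening, let $\Phi$ be the total value of the cells assigned so far, plus $\mathrm{top}_k(\cC,u)$. Initially $\Phi=F_k(\mathbf p_k^\star)$, and $d_k$ is the total decrease of $\Phi$.

On entry to level $l$, the values of any two cells of $\cC$ differ by at most $6\epsilon_{l-1}+\chi_k^{l-1}$. For $l=1$ this follows from $|\phi_k(s)|\le B\le\epsilon_0$. For $l>1$, both cells survived level $l-1$. Their estimates at that level differ by at most $4\epsilon_{l-1}$. Both cells appear in the sum defining $\chi_k^{l-1}$, so their two errors add up to at most $2\epsilon_{l-1}+\chi_k^{l-1}$.

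A best $u$-subset of $\cC$ can be made to contain $W_k^l$ by at most $|W_k^l|$ exchanges. Hence operation (a) lowers $\Phi$ by at most $|W_k^l|(12\epsilon_l+\chi_k^{l-1})$.

Consider operation (b) with $u>0$. Every $s\in\cC$ now has $\beta_l\sigma_k^l(s)\le\epsilon_l$. Let $\widetilde\phi(s)$ be the point of $[\widehat\phi_k^l(s)-\epsilon_l,\widehat\phi_k^l(s)+\epsilon_l]$ nearest to $\phi_k(s)$. Let $Q$ and $\widetilde Q$ be best $u$-subsets of $\cC$ for $\phi_k$ and for $\widetilde\phi$, respectively.
\begin{itemize}
\item An assigned cell has $\widetilde\phi>b+\epsilon_l$. Any cell with this property has an estimate above $b$, so there are fewer than $u$ of them. Thus $\widetilde Q$ contains all assigned cells.
\item A discarded cell has $\widetilde\phi<b-\epsilon_l$, while at least $u$ cells have $\widetilde\phi\ge b-\epsilon_l$. Thus $\widetilde Q$ contains no discarded cell.
\end{itemize}
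The set $\widetilde Q$ therefore remains available, and $\Phi$ decreases by at most
\[
\phi_k(Q)-\phi_k(\widetilde Q)\le\sum_{s\in Q\triangle\widetilde Q}|\phi_k(s)-\widetilde\phi(s)|\le\chi_k^l .
\]
Summing over $l$ and using $|W_k^l|\le I$ proves the lemma.
\end{IEEEproof}

Part (i) of the proposition follows from Lemma~\ref{lem:excess}. If $L=0$, then $d_k=0$, $b_k=0$ and $|\phi_k(s)|\le B\le\epsilon$, so (ii) and (iii) hold.

Let $L\ge1$. A cell of $\cC_k$ has $|\widehat\phi_k^L(s)-b_k|\le2\epsilon$ and an estimation error of at most $\epsilon+\chi_k^L$. This gives (ii). Finally, $\sum_{l=1}^L\epsilon_l\le\epsilon_0<2B$, and
\[
\sum_{l=1}^L\frac{\beta_l^2}{\epsilon_l}\le\frac1\epsilon\sum_{i\ge0}2^{-i}\big(2+4\log(4^i/\zeta)\big)=\cO\Big(\frac{\log(e/\zeta)}{\epsilon}\Big).
\]
Lemmas~\ref{lem:count} and~\ref{lem:loss} now give (iii).

\subsection{Proof of Proposition~\ref{prop:finish}}\label{app:finish}

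We use Haussler's packing theorem~\cite{haussler}. It concerns a class of sets of VC dimension at most $d$ in a probability space. It states that a subfamily whose pairwise symmetric differences have probability greater than $\varepsilon\in(0,1)$ has at most $e(d+1)(2e/\varepsilon)^d$ members.

Take the uniform measure on the triples $(k,s,s')$ with $k$ in the epoch and $s<s'$. Associate with $\pi\in\mathbb R^N$ the set of triples for which $(\x_{k,s}-\x_{k,s'})^\top\pi\ge0$. This set determines all the rankings of $\pi$. The class is induced by homogeneous halfspaces, so its VC dimension is at most $N$.

Choose a maximal separated subfamily for $\varepsilon=1/(N\Lambda_T)^2$, and let $\Pi$ contain one vector for each member. Then~\eqref{eq:size} holds. By maximality, every vector disagrees with some member of $\Pi$ on at most $\varepsilon T\binom N2\le T/\Lambda_T^2$ triples. Hence $\Pi$ is a ranking cover.

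Let $\pi^\star\in\Pi$ be the member that covers $\bm\theta$. When the two rankings agree, $\phi_k(\pi_k^\star)=\mathrm{top}_k(\cC_k,u_k)$. At any other step the difference is at most $8I\epsilon$. The proposition therefore follows from the next lemma.

\begin{lemma}
With conditional probability at least $1-3\delta_T$, we have $\sum_k\big(\phi_k(\pi_k^\star)-\phi_k(S_k)\big)\le14\sqrt{NTh}$.
\end{lemma}
\begin{IEEEproof}
By (F2), the conditioning fixes all $(\cC_k,u_k,b_k)$ and does not affect the remaining randomness. Put $\mu=1/(3\sqrt I)$ and $y_k(s)=\phi_k(s)-b_k$. Then $|y_k(s)|\le\mu$ on $\cC_k$, and $\eta=\mu\gamma$. Since $|\pi_k^\star|=|S_k|$, we may replace $\phi_k$ by $y_k$ in the claim.

If $\eta\sqrt I>1/2$, then $T<4h$, and the sum is at most $2I\mu T\le2\sqrt{NTh}$. So assume $\eta\sqrt I\le1/2$. Let $\E_k$ denote expectation given the steps before $k$.

Fix $\pi\in\Pi$ and $\lambda\in\{\eta,-\eta\}$. Integrating out the Gaussian noise gives $\E_k[e^{\lambda\widehat y_k(\pi)}\mid S_k]=e^U$, where
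\[
U=\sum_{s\in\pi_k\cap S_k}a_s,\qquad a_s=\frac{\lambda y_k(s)}{q_k(s)+\gamma}+\frac{\eta^2}{2(q_k(s)+\gamma)^2}.
\]
We have $|a_s|\le\frac32\mu\eta/(q_k(s)+\gamma)\le\frac32\mu^2$, so $|U|\le1/6$. Cell $s$ belongs to $S_k$ with probability $q_k(s)$. Hence
\begin{align*}
\E_kU&\le\lambda y_k(\pi_k)+\big(\eta\mu\gamma+\tfrac12\eta^2\big)\nu_k(\pi)=\lambda y_k(\pi_k)+\tfrac32\eta^2\nu_k(\pi),\\
\E_kU^2&\le I\sum_{s\in\pi_k}q_k(s)a_s^2\le\tfrac94I\mu^2\eta^2\nu_k(\pi)=\tfrac14\eta^2\nu_k(\pi).
\end{align*}
Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\begin{equation}\label{eq:mgf}
\E_ke^{\lambda\widehat y_k(\pi)}\le\exp\big(\lambda y_k(\pi_k)+2\eta^2\nu_k(\pi)\big).
\end{equation}

Taking $\lambda=\eta$ gives $\E_kZ_k\le\sum_\pi w_k(\pi)e^{t_\pi}$, where $t_\pi=\eta y_k(\pi_k)+4\eta^2\nu_k(\pi)$. Both $\eta|y_k(\pi_k)|$ and $\eta^2\nu_k(\pi)$ are at most $\eta I\mu\le1/6$. Thus $|t_\pi|\le1$ and $t_\pi^2\le\eta^2I+6\eta^2\nu_k(\pi)$. Also,
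\[
\sum_\pi w_k(\pi)\nu_k(\pi)=\sum_s\frac{q_k(s)}{q_k(s)+\gamma}\le N .
\]
With $\bar y_k=\E_ky_k(S_k)$, it follows that
\begin{equation}\label{eq:Z}
\E_kZ_k\le\exp(\eta\bar y_k+11\eta^2N).
\end{equation}

Each of the following inequalities fails with probability at most $\delta_T$:
\begin{align*}
\eta\sum_ky_k(\pi_k^\star)&\le\sum_k\big(\eta\widehat y_k(\pi^\star)+2\eta^2\nu_k(\pi^\star)\big)+\log(1/\delta_T),\\
\sum_k\log Z_k&\le\eta\sum_k\bar y_k+11\eta^2NT+\log(1/\delta_T),\\
\sum_k\bar y_k&\le\sum_ky_k(S_k)+\sqrt{ITh}.
\end{align*}
The first two are Markov's inequality for the supermartingales given by~\eqref{eq:mgf} with $\lambda=-\eta$ and by~\eqref{eq:Z}. The third is the Azuma--Hoeffding inequality, since $|y_k(S_k)|\le\sqrt I/3$. Finally, $w_{2T}(\pi^\star)\le1$ means that
\[
\sum_k\big(\eta\widehat y_k(\pi^\star)+2\eta^2\nu_k(\pi^\star)\big)\le\log|\Pi|+\sum_k\log Z_k .
\]
Chaining these four inequalities bounds the sum in the lemma by $2h/\eta+11\eta NT+\sqrt{ITh}\le14\sqrt{NTh}$.
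\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The definitions give $\log(1+B^2T)\le2\Lambda_T$, $1\le\Gamma_T\le2\Lambda_T$ and $\log(1/\delta_T)\le2\Gamma_T$. By Proposition~\ref{prop:screen}(ii), every choice of the sets $S_k$ satisfies
\begin{equation}\label{eq:crude}
\sum_kd_k'\le6IT\epsilon+2I\chi .
\end{equation}

\emph{Short epochs.} Here $\E\chi\le\delta_TT\epsilon$ and $\log(e/\zeta)=\cO(\Gamma_T)$. By Proposition~\ref{prop:screen}(iii) and~\eqref{eq:crude}, the regret of the epoch is
\begin{equation}\label{eq:short}
\cO\big(BNI\Lambda_T+N\Lambda_T\Gamma_T/\epsilon+IT\epsilon\big)=\cO\big(BNI\Lambda_T+\sqrt{NIT\Lambda_T\Gamma_T}\big).
\end{equation}
This holds in expectation, and also on the event $\chi\le T\epsilon$, which has probability at least $1-\delta_T$.

\emph{Long epochs.} Here $\E\chi\le\delta_T\epsilon$, $\log(e/\zeta)=\cO(\Lambda_T)$ and $4\epsilon\le1/(3\sqrt I)$. The event $\chi\le\epsilon$ has probability at least $1-\delta_T$. On this event, and also in expectation, Proposition~\ref{prop:screen}(iii) bounds the screening loss by $\cO(BNI\Lambda_T+N\sqrt T)$.

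On the same event, Proposition~\ref{prop:screen}(ii) supplies the hypothesis of Proposition~\ref{prop:finish}. By~\eqref{eq:size}, $h=\cO(N\Gamma_T)$, and $8I\epsilon T/\Lambda_T^2=8I\sqrt T$. So, with probability at least $1-4\delta_T$, the regret of the epoch is
\begin{equation}\label{eq:long}
\cO\big(BNI\Lambda_T+N\sqrt{T\Gamma_T}\big).
\end{equation}
By~\eqref{eq:crude}, the failure event adds at most $24\delta_TIT\epsilon+2I\E\chi=\cO(I\sqrt T)$ to the expected completion loss. Hence~\eqref{eq:long} also holds in expectation.

\emph{Summation.} For $T=2^j$ we have $\Lambda_T\ge(j+4)\log2$. The failure probabilities therefore sum to at most
\[
\delta(\log2)^{-2}\sum_{j\ge4}j^{-2}<\delta .
\]
The regret of each step is nonnegative, so $R_K$ is at most the total regret of the epochs with $T\le K$. There are $\cO(\Lambda_K)$ of them, and the terms $BNI\Lambda_T$ contribute $\cO(BNI\Lambda_K^2)$.

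In a long epoch, or a short epoch with $I\Lambda_T\le N$, the other term is $\cO(\sqrt{NT\min\{N,I\Lambda_K\}\Gamma_K})$. These terms form a geometric series whose sum is of the order of the first term of~\eqref{eq:main}. Every remaining epoch has $T<144I\Lambda_K^4$. By~\eqref{eq:short}, those epochs together add
\[
\cO\big(\sqrt{NI\Lambda_K\Gamma_K}\cdot\sqrt I\,\Lambda_K^2\big)=\cO(NI\Lambda_K^3).
\]
Restoring the unit $\sqrt{\bar v}$ proves~\eqref{eq:main} and its version in expectation.

By the Borel--Cantelli lemma, almost surely only finitely many epochs fail, and each has finite regret. Since $\Gamma_K/\log\log K\to1$, this gives~\eqref{eq:as}.

\subsection{Proof of Theorem~\ref{thm:lil}}\label{app:lil}

\emph{The environment.} Let $\mathcal U=\{1,\dots,I\}$ and $\mathcal V=\{I+1,\dots,2I\}$. For $\vartheta\in[0,1/4]$, let $\bm\phi_0$ equal $1+\vartheta$ on $\mathcal U$, $1$ on $\mathcal V$, and $1/2$ elsewhere. Write $\PP_\vartheta$ for the resulting law.

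Choose a sequence $(\varrho_j)_{j\ge2}$ of rationals in $(0,1/4)$ such that each such rational occurs along an infinite arithmetic progression of indices. For example, enumerate these rationals and let the exponent of $2$ in $j$ select $\varrho_j$. Stage $j\ge2$ consists of the $\tau_j=j!-(j-1)!$ steps with $(j-1)!<k\le j!$. During this stage set
\[
a_k=\varrho_j+\Delta_j,\qquad \Delta_j=\min\Big\{\frac14,\sqrt{\frac{\underline v\log j}{4mI\,j!}}\Big\},
\]
and put $a_0=a_1=0$.

Let $J=\sum_{s\in\mathcal U}\mathbf e_s\mathbf e_{s+I}^\top$, $M_k=\Id-a_kJ$ and $A_k=M_kM_{k-1}^{-1}$. Since $J^2=0$, we have $A[k:t]=\Id-(a_k-a_{t-1})J$. Its singular values lie in $[1/2,3/2]$, so Assumption~\ref{as:dyn} holds. The field equals $1+\vartheta-a_k$ on $\mathcal U$ and stays constant elsewhere.

\emph{Reduction to a category argument.} Fix an algorithm, and put $\psi(K)=\frac16\sqrt{(\underline vI/m)K\log\log K}$. For $3\le n\le n'\le\infty$, let $G_{n,n'}(\vartheta)$ be the event that $R_K\le\psi(K)$ for all integers $K\in[n,n']$, with the regret computed for the parameter $\vartheta$. Let $f_n(\vartheta)=\PP_\vartheta(G_{n,\infty}(\vartheta))$.

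For finite $n'$, there are finitely many position sequences up to step $n'$, and the regret of each is continuous in $\vartheta$. Hence
\begin{equation}\label{eq:incl}
G_{n,n'}(\vartheta')\subseteq G_{n,n'}(\vartheta)\quad\text{for all $\vartheta'$ close enough to $\vartheta$}.
\end{equation}
Each step yields at most $mI$ scalar readings, and replacing $\vartheta$ by $\vartheta'$ shifts each mean by at most $|\vartheta'-\vartheta|$. Consider the likelihood ratio of $\PP_{\vartheta'}$ to $\PP_\vartheta$ over $t$ consecutive steps, given the earlier history. Its second moment under $\PP_\vartheta$ is at most
\begin{equation}\label{eq:chi}
\exp\big(tmI(\vartheta'-\vartheta)^2/\underline v\big).
\end{equation}
In particular, the law of any finite history is continuous in total variation. With~\eqref{eq:incl}, this shows that $\PP_\vartheta(G_{n,n'}(\vartheta))$ is upper semicontinuous in $\vartheta$. The same is then true of $f_n$, which is the infimum of these functions over $n'$.

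\begin{lemma}\label{lem:near}
Let $\varrho\in(0,1/4)$ be rational, let $\mathcal J=\{j:\varrho_j=\varrho\}$, and put $\vartheta_j=\varrho+2\Delta_j$. Then $\liminf_{j\in\mathcal J}f_n(\vartheta_j)=0$ for every $n\ge3$.
\end{lemma}
\begin{IEEEproof}
We consider only large $j\in\mathcal J$. Let $\cF_j$ be generated by the history up to step $j!$. Let $X_j$ be the number of occupied cells of $\mathcal U$, summed over the steps of stage $j$. Put $D_j=\{X_j\ge I\tau_j/2\}$.

During stage $j$, the cells of $\mathcal U$ have value $1-\Delta_j$ under $\varrho$ and $1+\Delta_j$ under $\vartheta_j$. The regret of the stage is thus at least $\Delta_jX_j$ under $\varrho$, and at least $\Delta_j(I\tau_j-X_j)$ under $\vartheta_j$. Since $\log\log j!\sim\log j$, the ratio of $I\tau_j\Delta_j/2$ to $\psi(j!)$ tends to $3/2$. Writing $G=G_{n,\infty}(\varrho)$, we get for large $j$
\begin{equation}\label{eq:dich}
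G\cap D_j=\emptyset,\qquad G_{n,\infty}(\vartheta_j)\subseteq D_j .
\end{equation}

L\'evy's form of the Borel--Cantelli lemma states that, almost surely, adapted events occur infinitely often if and only if their conditional probabilities have infinite sum. Hence $\sum_{j\in\mathcal J}\PP_\varrho(D_j\mid\cF_{j-1})<\infty$ almost surely on $G$.

Let $Y_j=\PP_{\vartheta_j}(D_j\mid\cF_{j-1})$. By the Cauchy--Schwarz inequality and~\eqref{eq:chi},
\[
Y_j^2\le\exp\big(4mI\,j!\,\Delta_j^2/\underline v\big)\,\PP_\varrho(D_j\mid\cF_{j-1})\le j\,\PP_\varrho(D_j\mid\cF_{j-1}).
\]
So $\sum_{j\in\mathcal J}Y_j^2\mathbf 1_G/j<\infty$ almost surely under $\PP_\varrho$, while $\sum_{j\in\mathcal J}1/j=\infty$. The averages of $Y_j^2\mathbf 1_G$ with weights $1/j$ therefore tend to zero almost surely. By bounded convergence they also tend to zero in mean. Consequently $\liminf_{j\in\mathcal J}\E_\varrho[Y_j\mathbf 1_G]=0$.

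On $\cF_{j-1}$, the bound~\eqref{eq:chi} is at most $j^{2/j}$. Thus $\PP_{\vartheta_j}$ and $\PP_\varrho$ differ there by $o(1)$ in total variation. For fixed finite $n'$, \eqref{eq:incl} and~\eqref{eq:dich} give
\[
f_n(\vartheta_j)\le\E_{\vartheta_j}\big[Y_j\mathbf 1_{G_{n,n'}(\varrho)}\big]\le\E_\varrho[Y_j\mathbf 1_G]+\PP_\varrho\big(G_{n,n'}(\varrho)\setminus G\big)+o(1).
\]
Take the lower limit in $j$, and then let $n'\to\infty$.
\end{IEEEproof}

For integers $n\ge3$ and $r\ge1$, the set $\{f_n\ge1/r\}$ is closed. By Lemma~\ref{lem:near} it contains no interval. Baire's theorem gives a $\vartheta\in[0,1/4]$ that lies in none of these sets and differs from every $a_k$. For this $\vartheta$ all $f_n$ vanish, so almost surely $R_K>\psi(K)$ for infinitely many $K$. This proves the theorem. The optimal set of cells is also unique at every step, as is assumed in~\cite{du}.

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

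By scaling, take $v=1$. Put $n=\lfloor N/3\rfloor$ and $\rho=I/(2n)\le1/32$. In this subsection $L$ is the number of stages:
\[
L=\min\big\{\lfloor n/I\rfloor,\lfloor(\log K)/30\rfloor\big\}\ \text{in (a)},\qquad L=\lfloor(\log K)/30\rfloor\ \text{in (b)}.
\]
Let $\tau=\lfloor K/L\rfloor$, $\Delta=\sqrt{n/(128I\tau)}$ and $\kappa=8\cdot16^L$. Since $\tau\ge K/(2L)$ and $K\ge N^2$,
\begin{equation}\label{eq:small}
\kappa^2\Delta L\le5L^{3/2}256^LK^{-1/4}\le1280^LK^{-1/4}\le1 .
\end{equation}
In particular $\kappa\Delta\le1/8$. We construct a random instance with
\begin{equation}\label{eq:goal}
\E R_K\ge LI\tau\Delta/16 .
\end{equation}
The right side is at least a universal multiple of $\sqrt{NIKL}$, so both parts follow.

\emph{The environment.} Take $n$ test cells $a$, each with two storage cells $a'$ and $a''$. Draw an array $\xi\in\{0,1\}^{n\times L}$ with independent rows and $\PP(\xi_{a,j}=1)=\rho$. In (b), all entries are independent. In (a), each row contains at most one $1$, and it is zero with probability $1-L\rho\ge1/2$. Set
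\[
\phi_0(a)=1,\qquad \phi_0(a')=\kappa\Delta\sum_{i=1}^L\xi_{a,i}8^{-i},\qquad \phi_0(a'')=\kappa\Delta\sum_{i=1}^L\xi_{a,i}\,i\,8^{-i},
\]
and give any leftover cells the value $0$. Storage cells have values in $[0,1/8]$, and $\|\bm\phi_0\|<\sqrt N$.

Stage $j\le L$ consists of the steps with $(j-1)\tau<k\le j\tau$. During this stage, $M_k$ equals the identity except in the test rows. In (a), row $a$ is
\[
\mathbf e_a^\top+\frac{8^j}{\kappa}\big((1-j)\mathbf e_{a'}^\top+\mathbf e_{a''}^\top\big).
\]
This row does not depend on $\xi$. With $g(t)=(1+t)8^{-t}$, it gives
\begin{equation}\label{eq:value}
\phi_k(a)=1+\Delta\sum_{i=1}^L\xi_{a,i}\,g(i-j).
\end{equation}
We have $g(0)=1$, $\sum_{t\ge1}g(t)<1/2$ and $g(t)\le0$ for $t\le-1$. The last property makes a peak disappear after its stage, although the dynamics carry no information on where it was.

The terms of~\eqref{eq:value} with $i<j$ add up to a number in $[-\kappa\Delta,0]$. In (b), we subtract this number from the diagonal entry of row $a$, which removes those terms. The matrices of stage $j$ then depend only on entries $\xi_{a,i}$ with $i<j$.

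Keep $M_k$ constant after the last stage, and set $A_k=M_kM_{k-1}^{-1}$. The rows of $M_k-\Id$ have disjoint supports, and their norms are at most $j8^j/\kappa+\kappa\Delta\le1/4$. So the singular values of $A[k:t]=M_kM_{t-1}^{-1}$ lie in $[3/5,5/3]$, and Assumption~\ref{as:dyn} holds.

Let $\mathcal P_j=\{a:\xi_{a,j}=1\}$. In both parts, during stage $j$, the cells of $\mathcal P_j$ have value at least $1+\Delta$ and all other cells have value at most $1+\Delta/2$. Every test cell has value at least $7/8$.

\emph{The information bound.} Suppose that~\eqref{eq:goal} fails. Let $V_a$ be the number of readings of $a'$ and $a''$ in steps $0,\dots,K$. Moving an agent from a storage cell to a free test cell gains at least $3/4$. Hence
\begin{equation}\label{eq:storage}
\sum_a\E V_a\le I+\tfrac43\E R_K\le I+LI\tau\Delta/12 .
\end{equation}

Fix a stage $j$. Let $Q_a$ be the law of the history up to the end of this stage, given $\xi_{a,j}=1$. Let $Q_a^0$ be the law obtained by drawing $\xi$ in the same way and then resetting $\xi_{a,j}$ to $0$. The reset array follows the prior conditioned on row $a$ being zero in (a), and on $\xi_{a,j}=0$ in (b). Both events have probability at least $1/2$, so $Q_a^0\le2\PP$.

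The reset changes no matrix that the algorithm can use up to the end of stage $j$. In (b), this is where the absence of preview is needed. The reset shifts the value of $a$ by $\Delta g(j-i)$ in stage $i\le j$, and the values of $a'$ and $a''$ by at most $\kappa\Delta$. Let $N_{a,i}$ be the number of readings of $a$ in stage $i$. Convexity and the chain rule for relative entropy, followed by $Q_a^0\le2\PP$, give
\[
\mathrm{KL}(Q_a^0\,\|\,Q_a)\le\E\Big[\Delta^2\sum_{i\le j}g(j-i)^2N_{a,i}+\kappa^2\Delta^2V_a\Big].
\]
We have $\sum_aN_{a,i}\le I\tau$ and $\sum_{t\ge0}g(t)^2<2$. By~\eqref{eq:small} and~\eqref{eq:storage},
\begin{equation}\label{eq:kl}
\sum_a\mathrm{KL}(Q_a^0\,\|\,Q_a)\le2\Delta^2I\tau+\frac I{64}+\frac{\Delta^2I\tau}{12}\le\frac n{32}.
\end{equation}

\emph{The regret of a stage.} Let $X_a\in[0,\tau]$ be the number of steps of stage $j$ at which $a$ is occupied. Pinsker's inequality, the Cauchy--Schwarz inequality and~\eqref{eq:kl} yield
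\[
\E\sum_{a\in\mathcal P_j}X_a=\rho\sum_a\E_{Q_a}X_a\le\rho\sum_a\Big(2\E X_a+\tau\sqrt{\tfrac12\mathrm{KL}(Q_a^0\,\|\,Q_a)}\Big)\le2\rho I\tau+\frac{\rho n\tau}8\le\frac{I\tau}8 .
\]
By independence of the rows and Markov's inequality,
\[
\E\min\{I,|\mathcal P_j|\}\ge\sum_a\rho\,\PP\big(|\mathcal P_j\setminus\{a\}|<I\big)\ge I/4 .
\]
At each step the team could occupy $\min\{I,|\mathcal P_j|\}$ cells of $\mathcal P_j$. Each cell by which it falls short of this number costs at least $\Delta/2$. The expected regret of the stage is therefore at least
\[
\frac\Delta2\Big(\frac{I\tau}4-\frac{I\tau}8\Big)=\frac{I\tau\Delta}{16}.
\]
Summing over the stages gives~\eqref{eq:goal}, contrary to our supposition. Hence~\eqref{eq:goal} holds, and some realization of $\xi$ has at least this expected regret.

Finally, each $M_k$ is invertible and $\E R_K$ is continuous in $\bm\phi_0$. A small generic positive perturbation of $\bm\phi_0$ therefore removes all ties, at an arbitrarily small cost in the bound.

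\end{document}
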